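# Private Learning of Semialgebraic Classes from Marginal Distributions

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

A great deal may be known about a population even when nothing may be published about its members. Statistical agencies report the distribution of height, of income, and of age by region, while withholding the records which link these quantities. A learner which must protect its training data is free to use such reports. We determine exactly when they make private learning possible, for hypothesis classes and statistics defined by polynomial inequalities.

Our notion of privacy is differential privacy [13], in both its pure and its approximate form. When nothing is known about the measure, a class can be learned with approximate privacy precisely when it has finite Littlestone dimension, that is, when it does not contain arbitrarily long linear orders [2] [7]. This excludes nearly every geometric class. At the other extreme, every class of finite VC dimension can be learned with pure privacy from a modest number of complete public records [3] [1].

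Brown [6] builds private learners for the unit interval from the distribution function of the measure, and proposes a general study of how much information about the measure a given class requires. Blanchard, Shetty, and Rakhlin [4] characterize the families of measures over which all classes can be learned privately with sample size depending on the VC dimension. Their condition concerns the family alone, so it does not distinguish one class from another. Learning with public features of the training records themselves, as in [17], uses a different resource. We know of no earlier classification for learners which are given several marginal distributions but not the way they fit together.

An example shows what can go wrong. Rectangles with sides parallel to the axes are easily learned from the two marginals of a measure on the unit square, by rounding the sides to quantiles. Now let $\nu_s$ be the uniform measure on the points of the square with $x_1+x_2\equiv s \pmod 1$. Every mixture of these measures has uniform marginals. For $s$ near $1$, almost all of $\nu_s$ lies on the line $x_1+x_2=s$. Half-planes therefore arrange these measures in a linear order about which the marginals say nothing, and the lower bound of [2] applies. We call a boundary which moves without affecting any published statistic a *hidden motion*. We call it a *hidden sweep* if the points it has passed are left with a different label.

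Our main result, Theorem 1, says that there is no other obstruction. Fix a semialgebraic class and finitely many semialgebraic statistics of a record. The learner receives independent public draws from the distribution of each statistic. Then exactly one of the following holds.

1. There is no hidden motion. The class is learnable to error $\epsilon$ with pure privacy from $O(\epsilon^{-1}\log\epsilon^{-1})$ draws of each statistic.
2. There is a hidden motion but no hidden sweep. The same number of draws, with polynomially many private records, suffices for approximate privacy. No purely private learner with outputs in the class exists.
3. There is a hidden sweep. No finite amount of public and private data suffices, even for approximate privacy with the usual parameters.

When the statistics are marginal tables of the coordinates, the classification is the same for learners which know the tables exactly. When the defining polynomials have rational coefficients, an algorithm decides which case holds. For instance, axis-parallel decision trees of bounded size need only the one-dimensional marginals, whereas half-spaces in $\mathbf R^d$ cannot be learned privately from all the $(d-1)$-dimensional marginals. The constants and exponents depend on the class and the statistics, and we make no claim about running time.

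Section 2 contains the definitions and the standard facts we use. In Section 3 we show that, in the absence of hidden motions, the public draws cut the parameter space into cells on which the hypothesis hardly varies. Section 4 treats hypotheses whose boundaries carry mass, which must be located with the private data. Section 5 contains the lower bounds, and Section 6 assembles the classification and gives examples.

## 2 Learners and Statistics

We write $I=(0,1)$ and $2=\{0,1\}$, and identify sets with their characteristic functions. A subset of $\mathbf R^n$ is *semialgebraic* if it is a Boolean combination of polynomial inequalities. A function is semialgebraic if its graph is; it need not be continuous.

Fix nonempty semialgebraic sets $M\subset\mathbf R^d$ and $T\subset\mathbf R^p$, and a semialgebraic $\Phi\subset M\times T$. The hypothesis class is $\mathfrak X=\{h_t : t\in T\}$, where $h_t=\{x:(x,t)\in\Phi\}$. Polynomial threshold functions of bounded degree and ReLU networks of fixed architecture are examples.

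Fix also semialgebraic *statistics* $\phi_i:M\to\mathbf R^{d_i}$ for $1\le i\le k$, where $k\geq 1$. We write $\phi_i\mu$ for the image of a measure $\mu$ under $\phi_i$. The statistics are *tables* if $M$ is a product of subsets of $\mathbf R$ and each $\phi_i$ is the projection onto a set of coordinates. These sets may overlap.

**Definition 1.** An *$(\ell,m)$-learner* is a Markov kernel $\Lambda$ which assigns a probability measure on $T$ to each private input $\sigma\in(M\times2)^\ell$ and public input $\mathbf y=(y_{ij})_{i\le k,\,j\le m}$, where $y_{ij}\in\mathbf R^{d_i}$. It is *$(\alpha,\beta)$-private* if
$$\Lambda(\sigma,\mathbf y)(E)\le e^\alpha\Lambda(\sigma',\mathbf y)(E)+\beta$$
for every $\mathbf y$, every Borel $E$, and all $\sigma,\sigma'$ which differ in one record. It is *purely private* if this holds with $\beta=0$.

**Definition 2.** Let $\lambda$ be a Borel probability measure on $M\times 2$ with marginal $\mu$ on $M$, and put $\operatorname{err}(h)=\lambda\{(x,b):h(x)\ne b\}$. Draw $\sigma$ from $\lambda^\ell$ and each $y_{ij}$ from $\phi_i\mu$, all independently. The learner is *$(\epsilon,\delta)$-accurate* if, for every $\lambda$, its output $t$ satisfies
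$$\operatorname{err}(h_t)\le\inf_{h\in\mathfrak X}\operatorname{err}(h)+\epsilon$$
with probability at least $1-\delta$. It is accurate *on realizable data* if this holds whenever the labels are given by a member of $\mathfrak X$.

Thus the public values of different statistics come from different individuals. As in [6], privacy is required for all inputs, and the output belongs to $\mathfrak X$. In the upper bounds, $\alpha,\beta,\epsilon,\delta$ lie in $(0,1/2)$.

**Definition 3.** A *motion* consists of semialgebraic maps $\gamma:I\to T$ and $\xi:I\times I^q\to M$, for some $q\ge0$, and bits $b_-,b_0,b_+$, not all equal, such that
$$h_{\gamma(r)}(\xi(s,w))=\begin{cases}b_-& r<s,\\ b_0& r=s,\\ b_+& r>s.\end{cases}$$
It is a *sweep* if $b_-\ne b_+$. It is *hidden* if, for every $i$, the map $f_i=\phi_i\circ\xi$ is $C^1$ and
$$\frac{\partial f_i}{\partial s}\in\operatorname{span}\Big\{\frac{\partial f_i}{\partial w_1},\dots,\frac{\partial f_i}{\partial w_q}\Big\}\quad\text{at every point.}$$

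One should think of $\xi(s,\cdot)$ as a piece of the boundary of the hypothesis at time $s$. The last condition says that, for each statistic separately, moving with the boundary has the same effect as some movement along it.

A set has *complexity* at most $c$ if it is described by at most $c$ polynomials of degree at most $c$. The descriptions of a given complexity are themselves parametrized by a semialgebraic set, and we regard sets and maps as carrying their descriptions. The word "bounded" and the notation $O(\cdot)$ refer to constants which depend only on $M,T,\Phi$, the $\phi_i$, and any complexity bound in force. We make all choices semialgebraically, so that everything we construct is Borel.

A *cell* in $\mathbf R^n$ is the image of some $I^{n'}$ under a semialgebraic homeomorphism, and its complexity is that of the homeomorphism. A cell is connected. It is open if $n'=n$ and nowhere dense otherwise. A *chart* of dimension $n\le p$ is a semialgebraic map $\psi:I^n\to T$.

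The following facts are known.

**Lemma 1.** *(i) [5] [11] A fixed first-order formula, applied to sets of bounded complexity, defines a set of bounded complexity. The subsets of $\mathbf R^n$ of bounded complexity form a class of finite VC dimension. Over any real closed field, a semialgebraic function on an open set is $C^1$ outside a semialgebraic set with empty interior.*

*(ii) [8], see also [9]. Given $N\ge2$ subsets of $\mathbf R^n$ of bounded complexity, $\mathbf R^n$ can be partitioned into $N^{O(1)}$ cells of bounded complexity, each contained in or disjoint from each of the given sets. The bound on the complexity does not depend on $N$.*

*(iii) [14] With probability at least $1-\delta$, a sample of size $O(\epsilon^{-1}\log(1/\epsilon\delta))$ from any Borel probability measure on $\mathbf R^n$ meets every set of bounded complexity whose measure exceeds $\epsilon$.*

*(iv) [18] [15] Given a list of $N$ hypotheses and $O((\epsilon^{-2}+\alpha^{-1}\epsilon^{-1})\log(N/\delta))$ labeled records, the exponential mechanism is $(\alpha,0)$-private and, with probability at least $1-\delta$, selects a hypothesis whose error is within $\epsilon$ of the best in the list. If the best error is $O(\epsilon)$, the term $\epsilon^{-2}$ may be omitted.*

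By (ii), $T$ is covered by the images of finitely many charts. We fix such charts and call them *initial*.

## 3 Privacy by Cutting

Let $(\gamma_a)_{a\in A}$ be a semialgebraic family of maps $I\to T$. For $a\in A$ and $x\in M$, the function $r\mapsto h_{\gamma_a(r)}(x)$ has finitely many discontinuities. We call them the *changes* of $(a,x)$. A change is a *crossing* if the two one-sided limits differ. We first show that, when no motion is hidden, each change is determined up to finitely many possibilities by a single statistic.

**Lemma 2.** *If there is no hidden motion, there are semialgebraic families of finite sets $W_i(a,y)\subset I$, for $i\le k$, such that every change of $(a,x)$ belongs to $W_i(a,\phi_i(x))$ for some $i$. If there is no hidden sweep, the same holds for crossings.*

*Proof.* Consider the following conditions on $(a,x,s)$:

- $s$ is a change (respectively, a crossing) of $(a,x)$;
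- for each $i$ and each real polynomial $G$, either $G(a,\phi_i(x),s)\ne0$ or $G(a,\phi_i(x),\cdot)$ is identically zero.

If finitely many of these conditions have no common real solution, we are done. Indeed, take $W_i(a,y)$ to be the set of roots in $I$ of those $G(a,y,\cdot)$ which occur among them and are not identically zero.

Otherwise, by compactness, all the conditions are satisfied by some $(a,x,s)$ in a real closed extension $R^*$ of $\mathbf R$. Put $F=\mathbf R(a)$. Then $s$ is transcendental over $F(\phi_i(x))$ for every $i$. We shall construct a hidden motion.

Extend $s$ to a transcendence basis $(s,w_1,\dots,w_q)$ of $F(s,x)$ over $F$. The coordinates of $x$ are algebraic over $F(s,w)$, so $x=\xi(s,w)$ for a map $\xi$ which is semialgebraic over $F$. The distance from $s$ to the nearest other change of $(a,x)$ or endpoint of $I$ is likewise a value $\rho(s,w)>0$ of such a function. Let $b_-,b_0,b_+$ be the values of $r\mapsto h_{\gamma_a(r)}(x)$ just before, at, and just after $s$.

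No nonzero polynomial over $F$ vanishes at $(s,w)$. Hence every set which is semialgebraic over $F$ and contains $(s,w)$ contains a box around it. On a small box $J\times B$ around $(s,w)$, therefore, $\xi$ takes values in $M$, the functions $\rho$ and $f_i=\phi_i\circ\xi$ are $C^1$, and $h_{\gamma_a(r)}(\xi(s',w'))$ follows the pattern $b_-,b_0,b_+$ for $|r-s'|<\rho(s',w')$. Shrink the box until $\rho$ exceeds the length of $J$ throughout. After an affine rescaling, $\gamma_a$ and $\xi$ form a motion over $R^*$. It is a sweep if $s$ is a crossing.

Fix $i$. Since $s$ is transcendental over $F(\phi_i(x))$, the field $F(s,x,\phi_i(x))$ has a derivation $\mathrm D$ which vanishes on $F(\phi_i(x))$ and has $\mathrm Ds=1$. Differentiating the minimal polynomials of the coordinates of $\phi_i(x)$ over $F(s,w)$ gives the chain rule
$$0=\mathrm D\phi_i(x)=\frac{\partial f_i}{\partial s}(s,w)+\sum_j(\mathrm Dw_j)\frac{\partial f_i}{\partial w_j}(s,w).$$
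So the span condition of Definition 3 holds at $(s,w)$. It is semialgebraic over $F$, and thus holds on a smaller box.

We now have a hidden motion (respectively, sweep) over $R^*$. The existence of one with a given $q$ and a given complexity is a first-order statement with real parameters. By Tarski's transfer principle there is one over $\mathbf R$, contrary to hypothesis. †

The statistic which accounts for a change depends on the record and on the path, and the learner never sees two statistics of one public record. We therefore need regions of the parameter space within which, for most records, none of the statistics permits a change. These are supplied by the method of cutting by random sampling [10] [14].

**Lemma 3.** *Suppose there is no hidden sweep, and fix $c$. To each public input and each chart $\psi:I^n\to T$ of complexity at most $c$, one can assign a partition of $I^n$ into $m^{O(1)}$ cells of bounded complexity with the following property. Let $m$ be at least a suitable constant times $\epsilon^{-1}\log(1/\epsilon\delta)$. Then for every $\mu$, with probability at least $1-\delta$, for all such $\psi$ and all open cells $U$ of the partition, there is $E\subset M$ with $\mu(E)\le\epsilon$ such that*
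$$\text{for } x\notin E,\text{ the function } z\mapsto h_{\psi(z)}(x)\text{ is Lebesgue almost everywhere constant on } U.$$
*If there is no hidden motion, one can arrange that this function is constant on $U$.*

*Proof.* Apply Lemma 2 to the family of paths obtained from charts of complexity at most $c$ by fixing all coordinates but one. Such a path has index $a=(\psi,j,z_{-j})$, where $z_{-j}$ lists the fixed coordinates. Define the *wall*
$$Z_i(\psi,y)=\{z\in I^n: z_j\in W_i((\psi,j,z_{-j}),y)\text{ for some } j\le n\}.$$
A wall has bounded complexity, and it is Lebesgue null by Fubini's theorem. Partition $I^n$ by applying Lemma 1(ii) to $I^n$ and the $km$ walls $Z_i(\psi,y_{ij})$. An open cell cannot be contained in a wall, so it is disjoint from all of these walls.

As $\psi$ and $U$ range over charts and cells of bounded complexity, the sets
$$Y_i(\psi,U)=\{y: Z_i(\psi,y)\cap U\ne\varnothing\}$$
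have bounded complexity. By Lemma 1(iii), with probability at least $1-\delta$, every $Y_i(\psi,U)$ which contains no $y_{ij}$ has $\phi_i\mu$-measure at most $\epsilon/k$. In that event, for every open cell $U$ of the partition, $E=\bigcup_i\phi_i^{-1}Y_i(\psi,U)$ has measure at most $\epsilon$.

Let $x\notin E$ and put $g(z)=h_{\psi(z)}(x)$. By Lemma 2, $g$ has no crossing on any segment in $U$ parallel to an axis. It is therefore constant on such a segment apart from finitely many points. On any box contained in $U$, averaging over one coordinate thus leaves $g$ unchanged almost everywhere. Averaging over each coordinate in turn shows that $g$ is almost everywhere constant on the box. Since $U$ is open and connected, the same holds on $U$.

If there is no hidden motion, use the sets $W_i$ for changes. Then $g$ is constant on every such segment, hence on every box in $U$, hence on $U$. †

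**Lemma 4.** *If there is no hidden motion, there is an $(\alpha,0)$-private, $(\epsilon,\delta)$-accurate $(\ell,m)$-learner with*
$$m=O\big(\epsilon^{-1}\log(1/\epsilon\delta)\big),\qquad \ell=O\big((\epsilon^{-2}+\alpha^{-1}\epsilon^{-1})\log(1/\epsilon\delta)\big).$$
*On realizable data the term $\epsilon^{-2}$ may be omitted.*

*Proof.* We build a list of hypotheses from the public input alone. Partition the domain of each initial chart $\psi$ as in Lemma 3. For each open cell, choose a point $z$ in it and add $h_{\psi(z)}$ to the list. For each other cell, compose its parametrization with $\psi$ to get a chart of smaller dimension, and treat that chart in the same way. The domain of a chart of dimension $0$ is a single open cell.

There are at most $p+1$ generations of charts, and the complexity of each generation is bounded in terms of that of the previous one. So we use Lemma 3 for at most $p+1$ values of $c$, and the list has length $m^{O(1)}$.

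Every $t\in T$ equals $\psi(z)$ for some chart $\psi$ of some generation and some $z$ in one of its open cells. With probability at least $1-(p+1)\delta$, therefore, every $h_t$ differs from a member of the list on a set of $\mu$-measure at most $\epsilon$. Apply Lemma 1(iv), and rescale $\epsilon$ and $\delta$. †

## 4 Privacy by Descent

If we exclude only hidden sweeps, Lemma 3 controls almost every hypothesis in a chart, but the target may be exceptional. For example, if the hypotheses are line segments and $\mu$ is concentrated on a line, almost every segment has measure zero. The private records must then direct the learner to a chart of smaller dimension. They do so through a subspace of polynomials which many disjoint groups of records span exactly. The use of such subspaces in private algorithms appears in [19].

For a chart $\psi:I^n\to T$ and $x\in M$, choose a nonzero polynomial $P_{\psi,x}$ in $n$ variables such that
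$$z\mapsto h_{\psi(z)}(x)\ \text{ is locally constant wherever } P_{\psi,x}(z)\neq0. \tag{1}$$
The product of the nonzero polynomials in a description of $\{z: x\in h_{\psi(z)}\}$ will do. Its degree is bounded in terms of the complexity of $\psi$. Let $\mathcal V_\psi$ be the space of polynomials satisfying this bound on the degree.

For a nonzero subspace $L\subset\mathcal V_\psi$, let $P_L$ be the first element of its reduced echelon basis. Partition $\{z\in I^n:P_L(z)=0\}$ into boundedly many cells of bounded complexity, and compose their parametrizations with $\psi$. The resulting charts have dimension less than $n$ and depend only on $\psi$ and $L$. We call them the *children* of $(\psi,L)$.

Starting from the initial charts, one can pass to children at most $p$ times. So all descendants of the initial charts have bounded complexity, and their spaces $\mathcal V_\psi$ have dimension at most some constant $D$.

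Given $x_1,\dots,x_{pD}\in M$, let $\Psi(x_1,\dots,x_{pD})$ be the least set of charts with the following two properties. It contains the initial charts. Whenever it contains $\psi$, and $L$ is spanned by a nonempty subset of $\{P_{\psi,x_j}\}_{j\le pD}$, it contains the children of $(\psi,L)$. The size of this set is at most some constant $K$.

**Lemma 5.** *For every $\mu$ and every $t\in T$, there are a chart $\psi$ and a point $z$ with $\psi(z)=t$ such that*
$$\mu\{x:P_{\psi,x}(z)=0\}<\epsilon\qquad\text{and}\qquad \mu^{pD}\{\mathbf x:\psi\in\Psi(\mathbf x)\}\ge(\epsilon/D)^{pD}.$$

*Proof.* Begin with an initial chart $\psi$ and a point $z$ with $\psi(z)=t$. If the first inequality holds, stop. Otherwise, define the *mass* of a subspace $L\subset\mathcal V_\psi$ to be $\mu\{x:P_{\psi,x}\in L\}$. The subspace of polynomials vanishing at $z$ has mass at least $\epsilon$. Among its nonzero subspaces $L$ with mass at least $\epsilon\dim L/D$, choose one of least dimension.

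Every proper subspace of $L$ has mass at most $\epsilon(\dim L-1)/D$. This includes the zero subspace, which has mass $0$. So, given any proper subspace of $L$, a random $P_{\psi,x}$ lies in $L$ and outside that subspace with probability at least $\epsilon/D$. It follows that, among the polynomials of $D$ independent records, some subset spans $L$ with probability at least $(\epsilon/D)^D$.

Since $P_L(z)=0$, the point $t$ lies in the image of a child of $(\psi,L)$. Replace $\psi$ by that child, replace $z$ by a preimage of $t$, and repeat. In dimension $0$ a nonzero polynomial has no zeros, so the process stops after at most $p$ steps. The sequence of charts and subspaces depends only on $\mu$ and $t$. Using a separate group of $D$ records for each step gives the second inequality. †

**Lemma 6.** *If there is no hidden sweep, there is an $(\alpha,\beta)$-private, $(\epsilon,\delta)$-accurate $(\ell,m)$-learner with*
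$$m=O\big(\epsilon^{-1}\log(1/\epsilon\delta)\big),\qquad \ell\le\epsilon^{-O(1)}\alpha^{-1}\log(1/\alpha\beta\delta).$$

*Proof.* Put $\theta=(\epsilon/D)^{pD}$. The learner has three steps. The first is the thresholded histogram of [16].

1. Form $N$ disjoint blocks of $pD$ private records, and compute $\Psi$ on each. For every chart which occurs, add independent Laplace noise of scale $2K/\alpha$ to the number of blocks in which it occurs. Release the charts whose noisy count exceeds $\tau=1+2K\alpha^{-1}\log(K/\beta)$.
2. Partition the domain of each released chart $\psi$ as in Lemma 3. For each open cell $U$, draw $z_U$ uniformly from $U$ and add $h_{\psi(z_U)}$ to a list.
3. Apply Lemma 1(iv) to this list and a fresh batch of private records. If the list is empty, return a fixed parameter.

We first check privacy. Changing a record used in the first step changes at most $2K$ counts, each by one. The release of the charts which occur under both inputs is therefore $(\alpha,0)$-private. Under either input, at most $K$ other charts occur. Each of them has count one and is released with probability $\beta/2K$, independently of the rest. For an event $S$, let $u,u'$ be its probabilities under the two inputs, and let $v,v'$ be its probabilities when these other charts are discarded. Then $u'\ge(1-\beta/2)v'$, and so
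$$u\le v+\beta/2\le(1-\beta/2)v+\beta\le e^\alpha(1-\beta/2)v'+\beta\le e^\alpha u'+\beta.$$
The second step reads no private records, and the third reads different ones. Hence the learner is $(\alpha,\beta)$-private.

For accuracy, call a chart *frequent* if it belongs to $\Psi(\mathbf x)$ with probability at least $\theta$. There are at most $K/\theta$ frequent charts. Take $N$ to be a large constant times $\theta^{-1}\alpha^{-1}\log(1/\theta\beta\delta)$, so that $\tau<N\theta/4$. By the Chernoff bound and the Laplace tail bound, with probability at least $1-\delta$ every frequent chart has count at least $N\theta/2$ and noise at least $-N\theta/4$, and is released. Assume this event and the event of Lemma 3, which covers all descendants of the initial charts at once.

Let $t\in T$, and take $\psi$ and $z$ from Lemma 5. The chart $\psi$ is frequent, so it has been released. The cells of its partition which are not open are nowhere dense, so $z$ lies in the closure of an open cell $U$. Let $E$ be as in Lemma 3. For $x\notin E$, let $g(x)$ be the almost everywhere value of $z'\mapsto h_{\psi(z')}(x)$ on $U$.

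If $x\notin E$ and $P_{\psi,x}(z)\ne0$, then by (1) this function is constant on a neighborhood of $z$. That neighborhood meets $U$ in a nonempty open set, so $h_t(x)=g(x)$. By Fubini's theorem, with probability one $h_{\psi(z_U)}(x)=g(x)$ for $\mu$-almost every $x\notin E$, and this holds simultaneously for the finitely many cells of step 2. Thus
$$\mu\big(h_t\,\triangle\, h_{\psi(z_U)}\big)\le2\epsilon .$$
So the list approximates every member of $\mathfrak X$ to within $2\epsilon$, and its length is at most $KNm^{O(1)}$. Lemma 1(iv) completes the proof, after rescaling $\epsilon$ and $\delta$. †

## 5 Hidden Linear Orders

We now turn a hidden motion into a family of measures which the public input cannot tell apart. We write $\|\cdot\|$ for the total variation norm.

**Lemma 7.** *Let $(\gamma,\xi)$ be a hidden motion. For every $N$ and $\zeta>0$, there are $s_1<\dots<s_N$ in $I$ and probability measures $\nu_j$ concentrated on $\xi(\{s_j\}\times I^q)$ such that $\|\phi_i\nu_j-\phi_i\nu_1\|\le\zeta$ for all $i,j$. If the statistics are tables, there are in addition probability measures $\nu_j'$ with $\|\nu'_j-\nu_j\|\le\zeta$ and $\phi_i\nu'_j=\phi_i\nu'_1$ for all $i,j$.*

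*Proof.* Put $f_i=\phi_i\circ\xi$. Choose semialgebraic maps $v_i:I\times I^q\to\mathbf R^q$ with
$$\frac{\partial f_i}{\partial s}+\frac{\partial f_i}{\partial w}\,v_i=0,$$
and pass to a box $J\times B$ on which they are all $C^1$. Fix $s_1\in J$ and a probability measure $\kappa$ on $B$ with a continuous, compactly supported density. Let $\nu^s$ be the image of $\kappa$ under $\xi(s,\cdot)$. (If $q=0$, these are point masses and the $f_i$ are constant.)

Let $\Theta^i_s$ be the flow of $dw/ds=v_i(s,w)$ from time $s_1$ to time $s$. For $s$ near $s_1$ it is defined on a neighborhood of the support of $\kappa$, and
$$f_i(s,\Theta^i_s(w))=f_i(s_1,w). \tag{2}$$
Hence $\phi_i\nu^{s_1}$ and $\phi_i\nu^s$ are the images of $\Theta^i_s\kappa$ and $\kappa$ under the same map $f_i(s,\cdot)$. As $s\to s_1$, the flow tends to the identity in $C^1$, so $\|\Theta^i_s\kappa-\kappa\|\to0$ by the change of variables formula. It suffices to take $s_2,\dots,s_N$ close to $s_1$ and $\nu_j=\nu^{s_j}$.

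Suppose the statistics are tables. Apply the first part with a small $\zeta'\le\zeta$, and fix a point of $M$. Let $Q_i$ be the operator on signed measures induced by resetting the coordinates outside the $i$th table to those of the fixed point. The $Q_i$ are commuting idempotents of norm at most one. Put
$$\Pi=1-\prod_{i\le k}(1-Q_i),\qquad \Delta_j=\Pi(\nu_j-\nu_1),\qquad \omega=\sum_{j\le N}|\Delta_j| .$$
Expanding the product shows that $\Delta_j$ has total mass zero and that $\|\Delta_j\|\le2^k\zeta'$. So
$$\nu'_j=\frac{\nu_j-\Delta_j+\omega}{1+\|\omega\|}$$
is a probability measure. Since $Q_i\Pi=Q_i$, we have $Q_i(\nu_j-\Delta_j)=Q_i\nu_1$, and the tables of $\nu_j'$ do not depend on $j$. Finally $\|\nu'_j-\nu_j\|\le(2N+1)2^k\zeta'$, which is at most $\zeta$ when $\zeta'$ is small. †

We use the theorem of Alon, Livni, Malliaris, and Moran [2] in the following form. There is $c_0>0$ such that, with $\beta_\ell=c_0/(\ell^2\log 2\ell)$, every $(0.1,\beta_\ell)$-private algorithm which learns the thresholds on $\{1,\dots,N\}$ from $\ell$ records, with error and failure probability at most $1/16$, has $\ell=\Omega(\log^*N)$. The algorithm may output arbitrary subsets.

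**Lemma 8.** *Let $\Lambda$ be an $(\ell,m)$-learner which is $(1/64,1/64)$-accurate on realizable data.*

*(i) If there is a hidden sweep, $\Lambda$ is not $(0.1,\beta_\ell)$-private. This holds even if $\Lambda$ may output Borel sets outside $\mathfrak X$.*

*(ii) If there is a hidden motion, $\Lambda$ is not $(\alpha,0)$-private for any $\alpha$.*

*If the statistics are tables, both statements also hold for learners which are given the measures $\phi_i\mu$ exactly.*

*Proof.* Fix $N$, and take the measures of Lemma 7 with $\zeta$ small in terms of $k$, $\ell$, and $m$. Let $\Lambda'$ run $\Lambda$ with a public input drawn from the measures $\phi_i\nu_1$. In the case of exact tables, let $\Lambda'$ supply the common tables of the $\nu'_j$ instead. Then $\Lambda'$ has no public input, and it is as private as $\Lambda$.

We claim that $\Lambda'$ is $(1/32,1/32)$-accurate on realizable data for every mixture $\mu=\sum_j a_j\nu_j$. In the first case, the law of the public input is within $km\zeta$ of the correct one. In the second, the tables are correct for $\mu'=\sum_ja_j\nu'_j$. Passing from $\mu'$ to $\mu$ changes the law of the private input by at most $\ell\zeta$, and every error by at most $\zeta$. This proves the claim.

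(i) Choose $r_0<s_1<r_1<\dots<s_N<r_N$ in $I$. The hypothesis $h_{\gamma(r_n)}$ equals $b_+$ almost surely under $\nu_j$ when $j\le n$, and $b_-$ when $j>n$. So these hypotheses induce all the thresholds on $\{1,\dots,N\}$, up to reversing the order.

Given labeled points of $\{1,\dots,N\}$, replace each point $j$ independently by a draw from $\nu_j$, and run $\Lambda'$. Return the function which sends $j$ to the majority value of the output under $\nu_j$. Taking majorities at most doubles the error. Randomizing each record separately preserves privacy, since the draws for unchanged records can be coupled. If $\Lambda$ were $(0.1,\beta_\ell)$-private, [2] would therefore give $\ell=\Omega(\log^*N)$ for every $N$, which is absurd.

(ii) Suppose $\Lambda$ is $(\alpha,0)$-private. Let $\pi$ be the output law of $\Lambda'$ on some fixed private input. On every other input, the output law is at most $e^{\alpha\ell}\pi$. Put $u_j(t)=\nu_j(h_t)$.

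Let $j\ne j'$. The bit $b_0$ differs from $b_-$ or from $b_+$, so one of $h_{\gamma(s_j)}$ and $h_{\gamma(s_{j'})}$ takes opposite constant values under $\nu_j$ and $\nu_{j'}$. Run $\Lambda'$ with this target and the measure $(\nu_j+\nu_{j'})/2$. With probability at least $31/32$, its output $t$ satisfies $|u_j(t)-u_{j'}(t)|\ge15/16$. Hence
$$\|u_j-u_{j'}\|_{L^1(\pi)}\ge e^{-\alpha\ell}/2. \tag{3}$$

Put $\eta=e^{-\alpha\ell}/10$. The sets $T_x=\{t:x\in h_t\}$ form a class of finite VC dimension. By Dudley's theorem [12], they are covered by $n$ balls of radius $\eta$ in $L^1(\pi)$, centered at sets of the class, where $n$ does not depend on $\pi$. Each $u_j$ is an average of the functions $T_x$, so it is within $\eta$ of the convex hull of the $n$ centers. That hull is covered by a number of balls of radius $\eta$ which depends only on $n$ and $\eta$. For large $N$, two of the $u_j$ are therefore within $4\eta$ of each other, contradicting (3). †

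## 6 The Classification

**Theorem 1.** *Let the class $\mathfrak X$ and the statistics $\phi_1,\dots,\phi_k$ be semialgebraic.*

*(i) If there is no hidden motion, there are $(\alpha,0)$-private, $(\epsilon,\delta)$-accurate learners which use $O(\epsilon^{-1}\log(1/\epsilon\delta))$ public draws of each statistic and $O((\epsilon^{-2}+\alpha^{-1}\epsilon^{-1})\log(1/\epsilon\delta))$ private records.*

*(ii) If there is a hidden motion but no hidden sweep, there are $(\alpha,\beta)$-private, $(\epsilon,\delta)$-accurate learners which use $O(\epsilon^{-1}\log(1/\epsilon\delta))$ public draws of each statistic and $\epsilon^{-O(1)}\alpha^{-1}\log(1/\alpha\beta\delta)$ private records. No purely private learner with outputs in $\mathfrak X$ is $(1/64,1/64)$-accurate, even on realizable data.*

*(iii) If there is a hidden sweep, then for no $\ell$ and $m$ is there a $(0.1,\beta_\ell)$-private learner which is $(1/64,1/64)$-accurate on realizable data, even with outputs outside $\mathfrak X$.*

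*If the statistics are tables, the negative statements also hold for learners which know the tables exactly. If $M,T,\Phi$ and the $\phi_i$ are given by polynomials with rational coefficients, it is decidable which case holds.*

*Proof.* Everything but decidability follows from Lemmas 4, 6, and 8.

To decide whether there is a hidden motion, run two searches in parallel. The first asks, for each $q$ and each complexity, whether there is a hidden motion of that complexity. Each such question is a sentence about the real field, which Tarski's procedure decides.

The second search uses the fact that the proof of Lemma 4 needs its hypothesis only to obtain the sets $W_i$ of Lemma 2 for at most $p+1$ families of paths. Each family can be computed from the data and the complexities of the $W_i$ for the earlier families, since the bounds in Lemma 1(i) and (ii) are effective. For each family in turn, ask whether suitable $W_i$ of complexity $1,2,\dots$ exist. These questions are again sentences about the real field.

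If there is no hidden motion, the second search succeeds by Lemma 2. If the second search succeeds, the learners of Lemma 4 exist, and Lemma 8 excludes a hidden motion. So exactly one of the searches succeeds. The same argument, with crossings and Lemma 6, decides whether there is a hidden sweep. †

The number of public draws in (i) and (ii) is optimal in $\epsilon$, up to the logarithm, whenever $\mathfrak X$ has infinite Littlestone dimension. Such a class requires $\Omega(1/\epsilon)$ public examples even when they are complete records [1].

The proof of Lemma 8(i) uses only the measures $\nu_j$ and the order which the hypotheses induce on them. Consequently, for semialgebraic classes and statistics, approximately private learning fails exactly when $\mathfrak X$ induces the thresholds on arbitrarily long sequences of measures whose statistics have arbitrarily close distributions. When the statistics are constant, this is the Littlestone criterion of [2] and [7] for semialgebraic classes. We do not know whether this form of the criterion holds for every class of finite VC dimension.

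We finish by showing that all three cases occur.

**Corollary 1.** *(i) If $\Phi$ is a Boolean combination of semialgebraic conditions, each involving only $t$ and a single $\phi_i(x)$, case (i) holds. In particular, it holds for axis-parallel decision trees of bounded size with the one-dimensional marginals.*

*(ii) For line segments in the plane with the two one-dimensional marginals, case (ii) holds.*

*(iii) If $M=\mathbf R^d$, the semialgebraic class $\mathfrak X$ contains all half-spaces, and every statistic takes values in a space of dimension less than $d$, case (iii) holds. In particular, exact knowledge of all the $(d-1)$-dimensional marginals does not suffice.*

*Proof.* By the construction leading to (2), for each $i$, every box in the domain of a hidden motion contains a curve $s\mapsto(s,w(s))$ on which $\phi_i\circ\xi$ is constant.

(i) Suppose there is a hidden motion. At each $(s,w)$, one of the conditions, evaluated at $\xi(s,w)$ and $\gamma(r)$, is discontinuous at $r=s$. On some box it is always the same condition, involving $\phi_i$, say. Along a curve on which $\phi_i\circ\xi$ is constant, we obtain a single semialgebraic function of $r$ with infinitely many discontinuities. This is impossible.

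(ii) Let $\gamma(r)$ describe the segment from $(r,0)$ to $(r+1,1)$, and put $\xi(s,w)=(s+w,w)$. This is a hidden motion with bits $0,1,0$.

Now suppose there is a hidden sweep. One of $b_-$ and $b_+$ equals $1$, so on some box $\xi$ takes values in a single segment. One of the two coordinates is injective on that segment. Along a curve on which this coordinate is constant, $\xi$ is constant, so a single point has infinitely many changes. This is again impossible.

(iii) Choose an open set on which every $\phi_i$ is $C^1$ of constant rank, and a point $x_0$ in it. Each kernel $\ker d\phi_i(x_0)$ is nonzero, so some linear functional vanishes identically on none of them. Since the ranks are constant, the same functional has this property at all points near $x_0$.

Choose affine coordinates $(s,w)\in I\times I^{d-1}$ on a small neighborhood of $x_0$, with $s$ an affine function of this functional, and let $\xi$ be the corresponding parametrization. The half-spaces $\{s\ge r\}$ give a sweep. At every point, $\ker d(\phi_i\circ\xi)$ contains a vector with nonzero $s$-component, so the sweep is hidden. †
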